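\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\CtR}{\mathrm{CtR}}
\newcommand{\kC}{\widehat{k}_{\mathrm{C}}}
\newcommand{\kR}{\widehat{k}_{\mathrm{R}}}
\newcommand{\kCtR}{\widehat{k}_{\CtR}}
\newcommand{\TS}{\texttt{TensorSketch}}
\newcommand{\CS}{\texttt{CountSketch}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FFT}{FFT}
\DeclareMathOperator{\nnz}{nnz}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
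\newtheorem{definition}{Definition}

\title{A Short Proof of the Variance Bound for\\ Complex-to-Real TensorSketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\TS{} \citep{pham2013} approximates the polynomial kernel of degree $p$ with $D$
features computed in input-sparsity time. \citet{sharma2026} showed that a
Complex-to-Real variant, whose signs are fourth roots of unity, is unbiased and
has variance at most $(2^{p+1}-2)\|\x\|_2^{2p}\|\y\|_2^{2p}/D$. Their proof
expands two second moments over quadruples of multi-indices and compares each
with a product of AMS sketches.

We prove the same theorem in a few lines. By Parseval's identity, the estimator
is the real part of an average over $D/2$ frequencies, and one orthonormality
relation shows that the terms of this average are uncorrelated. The argument
also gives the exact variance, which equals that of the dense Rademacher sketch
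of \citet{wacker2023}.
\end{abstract}

\section{Introduction}

The polynomial kernel $k(\x,\y)=\langle\x,\y\rangle^p$ on $\R^d$ is the inner
product of the tensor powers $\x^{\otimes p}$ and $\y^{\otimes p}$. These have
$d^p$ coordinates, so in practice they are replaced by random sketches of a much
smaller dimension $D$.

\citet{kar2012} form each coordinate of the sketch as a product of $p$ dense
random projections, at a total cost of $O(pDd)$. The \TS{} of \citet{pham2013}
convolves $p$ independent copies of \CS{} \citep{charikar2004} and costs
$O(p(\nnz(\x)+D\log D))$. On unit vectors, the standard variance bound for both
is $(3^p-1)/D$. \citet{wacker2023,wacker2024} lowered the base of the exponential
from $3$ to $2$ for dense sketches by using complex weights. Their
\emph{Complex-to-Real (CtR)} construction stacks real and imaginary parts, so the
output is still real. \citet[Theorem~2]{sharma2026} obtained the same improvement
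for \TS{} without changing its running time.

\paragraph{Contributions.}
We give a short, self-contained proof of that theorem, with the same constant,
for all $p\ge1$ and all even $D$ (Theorem~\ref{thm:main}). The sketch is defined
as the inverse Fourier transform of a product of $p$ independent factors, and we
compute its moments before the transform is inverted. Every expectation is then
the $p$-th power of an expectation for a single \CS{}, which can be read off from
Lemma~\ref{lem:orth}.

This removes three parts of the earlier proof. There is no expansion over
$[d]^p$, and hence no joint collision probability to bound. There is no
comparison with an auxiliary AMS sketch. Finally, the theorem needs only one of
the two second moments of the complex estimator.

\paragraph{Implications of our results.}
Computing the other second moment in the same way gives the exact variance
(Corollary~\ref{cor:exact}). It shows that the constant $2^{p+1}-2$ is optimal,
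and that on every input CtR \TS{} has the same variance as the dense CtR
Rademacher sketch. The method also applies to real \TS{}, where it shows that
the term of order $3^p$ is divided by $D^2$ rather than $D$
(Theorem~\ref{thm:real}).

\paragraph{Organization of the paper.}
Section~\ref{sec:related} describes the earlier proofs and the ideas we borrow.
Section~\ref{sec:prelim} recalls the Fourier transform and the CtR construction.
Section~\ref{sec:main} defines the sketch and proves the theorem, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:real} treats real signs
and is not used in the main proof.

\section{Related Work}\label{sec:related}

Variance bounds for \TS{} are usually proved by viewing it as one \CS{} on
$[d]^p$ with composite hash and sign functions. The composite signs are not
$4$-wise independent, so one must control the quadruples of multi-indices that
survive in the second moment. For real signs, bounds of order $3^p/D$ are due to
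\citet[Lemma~2]{avron2014}, \citet[Theorem~9]{pham2025} and
\citet[Theorem~4.4]{mazumder2026}. The last of these sorts the quadruples into
$3^p$ pairing patterns and applies Cauchy--Schwarz to each. The first and the
last cover arbitrary tensors, whereas the theorem studied here concerns tensor
powers.

For complex signs, \citet{sharma2026} bound the joint collision probabilities by
$2/D$. They evaluate the remaining sums by restoring the diagonal terms and
applying a moment lemma for products of complex AMS sketches.
\citet[Theorem~19 and Lemma~20]{khan2026} analyze the complex-valued estimator by
the same route. We know of no other proof.

Several ingredients of our argument are known. A \CS{} is represented as a
polynomial evaluated at roots of unity in \citet{pagh2013} and \citet{pham2013}.
\citet[Lemma~43]{ahle2020} use the Fourier form of real \TS{} to prove a variance
\emph{lower} bound from a single frequency. The orthogonality of products of two
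signs underlies the analysis of \citet{alon1999}, and its complex version is used
by \citet{wacker2023,wacker2024} and \citet{sharma2026}. Closest in method is the
analysis of ProductSRHT by \citet{wacker2023}, who split a second moment into
equal and distinct pairs of rows and factor each term over the $p$ independent
projections. What we add is the observation that, for complex \TS{}, the bucket
hash makes the contributions of distinct frequencies exactly uncorrelated.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:} We write $[d]=\{1,\dots,d\}$, $\Z_m$ for the integers modulo
$m$, $\mathrm{i}$ for the imaginary unit and $\ind{\cdot}$ for an indicator. The
entrywise product is $\odot$, and $\nnz(\x)$ counts the nonzero entries of $\x$.
A sum over $i\ne j$ runs over ordered pairs in $[d]$. Arithmetic operations and
hash evaluations have unit cost.

\begin{definition}[Discrete Fourier Transform]
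Let $\zeta=e^{-2\pi\mathrm{i}/m}$. For $\mathbf{v}\in\C^m$, indexed by $\Z_m$, set
$\FFT(\mathbf{v})_t=\sum_{k\in\Z_m}v_k\zeta^{tk}$ for $t\in\Z_m$.
\end{definition}

We use the geometric sum
\begin{equation}\label{eq:geom}
\frac1m\sum_{k\in\Z_m}\zeta^{tk}=\ind{t=0}\qquad(t\in\Z_m)
\end{equation}
and its immediate consequence, Parseval's identity
\begin{equation}\label{eq:parseval}
\sum_{k\in\Z_m}v_k\overline{w_k}
=\frac1m\sum_{t\in\Z_m}\FFT(\mathbf{v})_t\,\overline{\FFT(\mathbf{w})_t}.
\end{equation}
For every length $m$, the transform and its inverse can be computed in
$O(m\log 2m)$ operations \citep{bluestein1970}.

\begin{definition}[Complex-to-Real Sketch \citep{wacker2023}]\label{def:ctr}
Let $D=2m$. Given $\Phi_{\mathrm C}:\R^{d^p}\to\C^m$, put
$\Phi_{\CtR}=(\Re\Phi_{\mathrm C},\Im\Phi_{\mathrm C}):\R^{d^p}\to\R^D$. For
$\x,\y\in\R^d$, the complex and CtR kernel estimators are
\[
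\kC=\sum_{k\in\Z_m}\Phi_{\mathrm C}(\x^{\otimes p})_k\,
\overline{\Phi_{\mathrm C}(\y^{\otimes p})_k},
\qquad
\kCtR=\Phi_{\CtR}(\x^{\otimes p})^\top\Phi_{\CtR}(\y^{\otimes p})=\Re\kC .
\]
\end{definition}

\section{\emph{Complex-to-Real (CtR)} \TS{}}\label{sec:main}

We first recall the construction of \citet[Definitions~7 and~8]{sharma2026},
labelling its $m=D/2$ buckets by $\Z_m$. We then prove an orthonormality relation
(Lemma~\ref{lem:orth}) and deduce their theorem from it.

\begin{definition}[Complex \CS{} Mapping]\label{def:cs}
Let $h:[d]\to\Z_m$ and $s:[d]\to\{1,\mathrm{i},-1,-\mathrm{i}\}$ be random
functions whose $2d$ values are independent and uniform. They define
$\mathbf{C}\in\C^{m\times d}$ by
\[
(\mathbf{C}\x)_k=\sum_{i:\,h(i)=k}s(i)\,x_i\qquad(k\in\Z_m).
\]
\end{definition}

\begin{definition}[CtR \TS{} Mapping]\label{def:ts}
Let $\mathbf{C}_1,\dots,\mathbf{C}_p$ be independent copies of $\mathbf{C}$, built
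from $(h_1,s_1),\dots,(h_p,s_p)$. CtR \TS{} is the map $\Phi_{\CtR}$ that
Definition~\ref{def:ctr} associates with
\[
\Phi_{\mathrm C}(\x^{\otimes p})
=\FFT^{-1}\bigl(\FFT(\mathbf{C}_1\x)\odot\cdots\odot\FFT(\mathbf{C}_p\x)\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:orth}
For $h$ and $s$ as in Definition~\ref{def:cs}, the random variables
\[
e_{ij}(t)=s(i)\,\overline{s(j)}\;\zeta^{t(h(i)-h(j))}\qquad(i\ne j,\ t\in\Z_m)
\]
have mean zero and are orthonormal:
$\E\bigl[e_{ij}(t)\,\overline{e_{kl}(u)}\bigr]=\ind{(i,j,t)=(k,l,u)}$.
\end{lemma}

\begin{proof}
A uniform fourth root of unity satisfies $\E[s(i)]=\E[s(i)^2]=0$. Averaging over
$s(i)$ therefore gives $\E[e_{ij}(t)]=0$. The signs in
$e_{ij}(t)\overline{e_{kl}(u)}$ are $s(i)\,\overline{s(j)}\,\overline{s(k)}\,s(l)$.
If $i\ne k$, then $s(i)$ occurs once or twice and is never conjugated, so
averaging over it gives zero. If $j\ne l$, then $s(j)$ occurs once or twice and is
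always conjugated, with the same result. If $(i,j)=(k,l)$, the product equals
$\zeta^{(t-u)(h(i)-h(j))}$. Since $h(i)-h(j)$ is uniform on $\Z_m$, its mean is
$\ind{t=u}$ by~\eqref{eq:geom}.
\end{proof}

\begin{theorem}[{\citealp[Theorem~2]{sharma2026}}]\label{thm:main}
Let $\x,\y\in\R^d$, let $p\ge1$ and let $D\ge2$ be even. The CtR \TS{} estimator
satisfies
\[
\E[\kCtR]=\langle\x,\y\rangle^p,
\qquad
\Var(\kCtR)\le\frac{2^{p+1}-2}{D}\,\|\x\|_2^{2p}\,\|\y\|_2^{2p}.
\]
Computing $\Phi_{\CtR}(\x^{\otimes p})$ takes $O(p(\nnz(\x)+D\log D))$ time, and
likewise for $\y$.
\end{theorem}

\begin{proof}
Put $a=\langle\x,\y\rangle$ and $b=\sum_{i\ne j}x_i^2y_j^2$. Since
$\FFT(\mathbf{C}_r\x)_t=\sum_i x_i\,s_r(i)\,\zeta^{t h_r(i)}$, we have
\begin{equation}\label{eq:Z}
Z_r(t):=\FFT(\mathbf{C}_r\x)_t\,\overline{\FFT(\mathbf{C}_r\y)_t}
=a+\sum_{i\ne j}x_iy_j\,e^{(r)}_{ij}(t),
\end{equation}
where $e^{(r)}_{ij}(t)$ is formed from $(h_r,s_r)$. By Lemma~\ref{lem:orth},
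\begin{equation}\label{eq:moments}
\E[Z_r(t)]=a,\qquad
\E\bigl[Z_r(t)\,\overline{Z_r(u)}\bigr]=a^2+b\,\ind{t=u}.
\end{equation}
By Parseval's identity~\eqref{eq:parseval} and Definition~\ref{def:ts},
\begin{equation}\label{eq:average}
\kC=\frac1m\sum_{t\in\Z_m}\prod_{r=1}^pZ_r(t).
\end{equation}

\noindent\textbf{Expectation.}
The random functions $Z_1,\dots,Z_p$ are independent, so $\E[\kC]=a^p$. Taking
real parts gives $\E[\kCtR]=a^p$.

\medskip\noindent\textbf{Variance bound.}
We have $\Var(\kCtR)=\E[(\Re(\kC-a^p))^2]\le\E|\kC-a^p|^2$. By
\eqref{eq:moments}, \eqref{eq:average} and the same independence,
\begin{equation}\label{eq:abs}
\E|\kC-a^p|^2
=\frac1{m^2}\sum_{t,u\in\Z_m}\Bigl(\bigl(a^2+b\,\ind{t=u}\bigr)^p-a^{2p}\Bigr)
=\frac{(a^2+b)^p-a^{2p}}{m}.
\end{equation}
Multiplied out, the last numerator is a sum of $2^p-1$ products of $p$ factors,
each factor being $a^2$ or $b$. Both lie in $[0,\|\x\|_2^2\|\y\|_2^2]$, the first
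by Cauchy--Schwarz. So the numerator is at most
$(2^p-1)\|\x\|_2^{2p}\|\y\|_2^{2p}$, and $m=D/2$ gives the bound.

\medskip\noindent\textbf{Time complexity.}
Forming each $\mathbf{C}_r\x$ costs $O(\nnz(\x)+D)$. The $p+1$ transforms and the
entrywise products cost $O(pD\log D)$ in total.
\end{proof}

\begin{remark}
Each expectation in Lemma~\ref{lem:orth} needs the joint law of at most four
values of $s$ and two values of $h$. The proof is therefore unchanged if each
$s_r$ is only $4$-wise independent and each $h_r$ is only $2$-wise independent,
with uniform values, as long as the $2p$ functions are mutually independent.
\end{remark}

The proof of Theorem~\ref{thm:main} is complete. One more use of
Lemma~\ref{lem:orth} turns the bound into an exact formula.

\begin{corollary}\label{cor:exact}
With $a$ and $b$ as above and $c=\sum_{i\ne j}x_iy_ix_jy_j$,
\begin{equation}\label{eq:exact}
\Var(\kCtR)=V:=\frac{(a^2+b)^p+(a^2+c)^p-2a^{2p}}{D}.
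\end{equation}
In particular, no smaller constant independent of $d$ can replace $2^{p+1}-2$ in
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Since $e_{kl}(u)=\overline{e_{lk}(u)}$, Lemma~\ref{lem:orth} and~\eqref{eq:Z} give
$\E[Z_r(t)Z_r(u)]=a^2+c\,\ind{t=u}$. Summing as in~\eqref{eq:abs},
\begin{equation}\label{eq:pseudo}
\E\bigl[(\kC-a^p)^2\bigr]=\frac{(a^2+c)^p-a^{2p}}{m}.
\end{equation}
Now apply $(\Re w)^2=\frac12\bigl(|w|^2+\Re(w^2)\bigr)$ to $w=\kC-a^p$ to
get~\eqref{eq:exact}. For the unit vectors $\x=\y=d^{-1/2}(1,\dots,1)$ we have
$a=1$ and $b=c=1-1/d$. Then $DV=2(2-1/d)^p-2$, which tends to $2^{p+1}-2$ as
$d\to\infty$.
\end{proof}

Equations~\eqref{eq:abs} and~\eqref{eq:pseudo} show that the two moment
inequalities of \citet[Equations~(10) and~(11)]{sharma2026} are in fact
equalities. Moreover, $V$ is the variance that \citet[Table~1]{wacker2023} obtain
for the dense CtR Rademacher sketch with $D/2$ complex rows. The reason is visible
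in~\eqref{eq:average}: the dense sketch averages $m$ independent terms, and \TS{}
averages $m$ uncorrelated terms with the same first and second moments.
Table~\ref{tab:compare} compares the sketches.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Exact variance} & \textbf{Sketching time}\\
\midrule
CtR \TS{} (Corollary~\ref{cor:exact}) & $V$ & $O(p(\nnz(\x)+D\log D))$\\
CtR Rademacher \citep{wacker2023} & $V$ & $O(pDd)$\\
Real \TS{} (Theorem~\ref{thm:real}) & $(1-\frac2D)V+\frac2D W$
  & $O(p(\nnz(\x)+D\log D))$\\
Real Rademacher \citep{wacker2023} & $W$ & $O(pDd)$\\
\bottomrule
\end{tabular}
\caption{Sketches with an even number $D$ of real coordinates, with the source of
each variance formula. Here $V$ is given by~\eqref{eq:exact} and
$W=((a^2+b+c)^p-a^{2p})/D$.}
\label{tab:compare}
\end{table}

\section{Conclusion}\label{sec:conclusion}

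The variance bound for CtR \TS{} follows from Parseval's identity and the
orthonormality of the variables $e_{ij}(t)$. The signs separate distinct pairs
$(i,j)$, and the bucket hash separates distinct frequencies $t$. The argument
controls second moments only. Since uncorrelated frequencies need not be
independent, it does not settle the question of \citet{sharma2026} about
higher-moment concentration with roots of unity of larger order.

\appendix

\section{Variance of the \TS{} Estimator with Real Signs}\label{app:real}

Real \TS{} \citep{pham2013} is the map $\Phi_{\mathrm C}$ of
Definition~\ref{def:ts} with $m=D$ buckets and signs uniform on $\{-1,1\}$. It is
a convolution of real vectors, so its output is real. Let $\kR$ be the inner
product of the sketches of $\x^{\otimes p}$ and $\y^{\otimes p}$.

\begin{theorem}\label{thm:real}
Let $D$ be even, let $a,b,c,V$ be as in Corollary~\ref{cor:exact}, and let
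$W=((a^2+b+c)^p-a^{2p})/D$. Then $\E[\kR]=a^p$ and
\[
\Var(\kR)=\Bigl(1-\frac2D\Bigr)V+\frac2D\,W
\le\Bigl(\frac{2^{p+1}-2}{D}+\frac{2(3^p-1)}{D^2}\Bigr)\|\x\|_2^{2p}\|\y\|_2^{2p}.
\]
\end{theorem}

\begin{proof}
Equations~\eqref{eq:Z} and~\eqref{eq:average} hold for $\kR$ with $m=D$, and the
$e_{ij}(t)$ still have mean zero. Hence $\E[\kR]=a^p$. For $i\ne j$ and $k\ne l$,
real signs satisfy $\E[s(i)s(j)s(k)s(l)]=\ind{\{i,j\}=\{k,l\}}$. Together
with~\eqref{eq:geom}, this gives
\[
\E\bigl[e_{ij}(t)\,\overline{e_{kl}(u)}\bigr]
=\ind{(i,j,t)=(k,l,u)}+\ind{(i,j,t)=(l,k,-u)}.
\]
As in~\eqref{eq:abs}, it follows that
\[
\Var(\kR)=\frac1{D^2}\sum_{t,u\in\Z_D}
\Bigl(\bigl(a^2+b\,\ind{t=u}+c\,\ind{t=-u}\bigr)^p-a^{2p}\Bigr).
\]
Both indicators equal $1$ for the two pairs with $t=u\in\{0,D/2\}$. Each indicator
alone equals $1$ for $D-2$ further pairs, and all other pairs contribute zero.
This proves the formula.

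For the inequality, bound $V$ by Theorem~\ref{thm:main}. Summing
$|x_iy_j\cdot x_jy_i|\le\frac12(x_i^2y_j^2+x_j^2y_i^2)$ over $i\ne j$ gives
$|c|\le b$. So $DW$ multiplies out into $3^p-1$ products, each at most
$\|\x\|_2^{2p}\|\y\|_2^{2p}$.
\end{proof}

\end{document}
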